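\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,times}
\usepackage{algorithm,algorithmic}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vol}{\operatorname{vol}}

\title{Online Learning with Varying Norms\\ Is Governed by the Modulus of Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutkosky showed that an online learner keeps $\sqrt T$ regret when the norm increases from round to round, provided that every norm is strongly convex. For a fixed norm it is enough to be equivalent to a strongly convex one. We show that this is not enough for varying norms, and determine the minimax regret up to absolute constants for every prescribed sequence of normed spaces and gradient sizes. It depends on the moduli of convexity of the norms themselves, and one untuned algorithm attains it. Already in the plane, linear images of the $\ell_r$ norm with $r\ge2$ have regret $\Theta(T^{1-1/r})$, and norms arbitrarily close to Euclidean ones force linear regret. We also find the optimal rate for every modulus when the total growth of the norm is bounded. Finally, we characterize the families of norms for which the usual adaptive bound survives, and show that allowing $n$ different norms amounts to allowing a renorming of distortion $1+\Theta(1/n)$.
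\end{abstract}

\section{Introduction}
In online linear optimization, a learner picks a point $w_t\in\R^d$ in each of $T$ rounds and then sees a loss vector $g_t$. Its regret against a comparator $u$ is $R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle$. Convex losses reduce to this case by taking subgradients. Regret bounds usually measure $u$ in some norm and $g_t$ in its dual, and many adaptive methods work by changing that norm as the data arrive.

Cutkosky \cite{cut} isolated the principle behind such methods. Suppose that a norm $\|\cdot\|_t$ is announced at the start of round $t$, and that these norms increase with $t$. If every $\frac12\|\cdot\|_t^2$ is $\sigma$-strongly convex with respect to $\|\cdot\|_t$, his algorithm guarantees
\begin{align}
R_T(u)\le \tilde O\left(\frac{\|u\|_T}{\sqrt\sigma}\sqrt{\sum_{t=1}^T\|g_t\|_{t,\star}^2}\right).\label{eqn:cut}
\end{align}
Full-matrix and scale-invariant bounds follow by choosing the norms. Later work has sharpened and combined these consequences for quadratic norms \cite{mk,clw,cm}.

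We ask whether the strong convexity is needed. The theory for a fixed norm suggests that it should not be. There the minimax regret changes by a bounded factor on passing to an equivalent norm, and it is governed by martingale type, or equivalently by the best renorming of the space \cite{pisier,st,sst,gsj}. For example, the $\ell_1$ norm is not strongly convex, but a nearby $\ell_r$ norm serves in its place. In a fixed dimension, every norm has regret $\Theta(\sqrt T)$. One would therefore expect (\ref{eqn:cut}) to hold whenever each norm is good on its own. The issue also arises in applications: the last appendix of \cite{cut} uses seminorms that involve a maximum over feature vectors, and these need not be strongly convex.

This expectation is wrong, and our main result gives the correct bound. For a normed space $X$, let
\begin{align}
\eta_X(s)=\max\{\|v\|:\ \|p+v\|\le1,\ \|p-v\|\le 1,\ \|p\|\ge 1-s\},\qquad s\ge0.\label{eqn:eta}
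\end{align}
This is half the length of the longest segment in the unit ball whose midpoint has depth at most $s$. Thus $2\eta_X$ inverts Clarkson's modulus of convexity \cite{clarkson}. Writing $\eta_t$ for the modulus of $\|\cdot\|_t$, we prove that the optimal regret against $\|u\|_T\le1$ has order
\begin{align}
\Lambda_T=\sup\left\{\sum_{t=1}^T\|g_t\|_{t,\star}\,\eta_t(s_t):\ s_t\ge0,\ \sum_{t=1}^Ts_t\le1\right\}.\label{eqn:lambda}
\end{align}
One algorithm has regret at most $24\Lambda_T$ for all increasing norms. Conversely, regret $\Lambda_T/5$ is unavoidable for \emph{every} prescription of the gradient sizes and of the isometry classes of the norms. In particular, if the norms may be arbitrary linear images of one norm, then $O(\sqrt T)$ regret is possible only if that norm satisfies Cutkosky's hypothesis.

The norms in this lower bound grow very quickly, so we next impose $\|\cdot\|_T\le\kappa\|\cdot\|_1$. For norms of modulus $\eta$, a second algorithm obtains regret
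\begin{align}
O\left(\sqrt{nT}\,\eta(1/n)\right),\qquad n=\min(T,d\log\kappa).\label{eqn:growth}
\end{align}
This is optimal for the modulus of every normed plane once $\kappa\ge4d^4$. Table \ref{tab:rates} gives examples. Note that in dimension $d\approx T$, polynomial growth already forces linear regret for linear images of $\ell_1$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Each norm is a linear image of & Fixed norm & Growth at most $\kappa$ & Any growth\\
\midrule
$\ell_r^d$, $2\le r\le\infty$ & $\sqrt T\min(T,d)^{1/2-1/r}$ & $\sqrt T\,n^{1/2-1/r}$ & $T^{1-1/r}$\\
$\ell_1^d$ & $\sqrt{T\min(T,\log d)}$ & $\sqrt{nT}$ & $T$\\
the worst norm within $1+\beta$ of $\ell_2^d$ & $\sqrt T$ & $\sqrt{T(1+\beta n)}$ & $\sqrt T+\sqrt\beta\,T$\\
\bottomrule
\end{tabular}
\caption{Minimax regret up to absolute constants, for even $d$, $\kappa\ge4d^4$, $0<\beta\le1$ and $n=\min(T,d\log\kappa)$. The fixed-norm column is classical. The other two are proved here.}\label{tab:rates}
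\end{table}

Finally, we explain how the fixed-norm and varying-norm theories fit together. An arbitrary family of norms admits the adaptive bound exactly when it has a strongly convex renorming that \emph{preserves the order} between norms. For sequences of at most $n$ linear images of one norm, the optimal constant is given by the best renorming of distortion $2^{1/(2n)}$. The case $n=1$ is the classical theory, and $n\to\infty$ gives the hypothesis of \cite{cut}.

Related lower bounds have appeared in other settings. Our adversary zooms in on a random comparator, as in the binary search lower bound for thresholds \cite{littlestone}, and its $\ell_1$ instance resembles branching experts \cite{gofer}. Chen, Qian, Rakhlin and Zhivotovskiy \cite{cqrz} show that, without control of scale, a squared self-normalized martingale in dimension two can have order $T$. Their norms are Euclidean, which is the $\sqrt T$ case here. We know of no earlier lower bound for increasing norms that distinguishes between equivalent norms.

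Section \ref{sec:prelim} collects definitions and known tools. Section \ref{sec:main} proves both directions of (\ref{eqn:lambda}), Section \ref{sec:growth} treats bounded growth, and Section \ref{sec:renorm} treats renormings. Proofs omitted from the main text are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation and Setup}
We work in $\R^d$ with $d\ge2$. In round $t$ the environment reveals a norm $\|\cdot\|_t\ge\|\cdot\|_{t-1}$, the learner outputs $w_t$, and the environment reveals $g_t$. (This norm has index $t-1$ in \cite{cut}.) We write $K_t$ for its unit ball, and set
\begin{align*}
a_t=\|g_t\|_{t,\star},\qquad L_t=\sum_{i=1}^tg_i,\qquad \psi_t(x)=\|x\|_t+\|x\|_t^2,\qquad R_T^\circ=\max_{u\in K_T}R_T(u).
\end{align*}
Bold subscripts, as in $\|\cdot\|_{\mathbf 2}$, indicate $\ell_r$ norms.

A \emph{copy} of $X=(\R^d,|\cdot|)$ is a norm $x\mapsto|M^{-1}x|$ with $M$ invertible. Let $\V_T(X,\kappa)$ be the minimax value of $R_T^\circ$ when all the norms are copies of $X$, $\|\cdot\|_T\le\kappa\|\cdot\|_1$, and $a_t\le1$. The learner may know $X$, $T$ and $\kappa$, and may output any point of $\R^d$. We abbreviate $\V_T(X)=\V_T(X,\infty)$. Learners are deterministic. The lower bounds in Sections \ref{sec:main} and \ref{sec:growth} use mean-zero losses drawn without reference to the learner, so they also hold in expectation for randomized learners with integrable outputs.

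\subsection{The Modulus of Convexity}
We call a norm \emph{$\sigma$-strongly convex} if $\frac12(\|p+v\|^2+\|p-v\|^2)\ge\|p\|^2+\sigma\|v\|^2$ for all $p,v$. This is the midpoint form of the hypothesis in (\ref{eqn:cut}). The following facts are classical in substance (see \cite{figiel,bcl}), and we prove the forms we need in Appendix \ref{app:eta}.

\begin{Lemma}\label{thm:eta}
The modulus $\eta$ of any norm on $\R^d$ is nondecreasing, equals $1$ on $[1,\infty)$, and satisfies the following.
\begin{enumerate}
\item[(a)] $\eta(cs)\ge c\,\eta(s)$ for $c\in[0,1]$. Hence $\eta(s)\le(1+Ns)\eta(1/N)$ for all $N>0$.
\item[(b)] $\eta(s)\ge\sqrt s$ for $s\le1$.
\item[(c)] Let $\psi(x)=\|x\|+\|x\|^2$ and $D(x,y)=\frac{\psi(x)+\psi(y)}2-\psi\left(\frac{x+y}2\right)$. Then $\|x-y\|\le4\eta(D(x,y))$ for all $x,y$ in the unit ball.
\item[(d)] A $\sigma$-strongly convex norm has $\eta(s)\le\sqrt{2s/\sigma}$. If $\eta(s)\le C\sqrt s$ for all $s$, then the norm is $\frac1{4C^2}$-strongly convex.
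\end{enumerate}
\end{Lemma}

Here are the examples we will use, for $s\le1$. Both $\ell_1^d$ and $\ell_\infty^d$ have $\eta\equiv1$. For $2\le r<\infty$, Clarkson's inequality shows that $\ell_r^d$ has $\eta(s)=(1-(1-s)^r)^{1/r}=\Theta(s^{1/r})$. For $\beta\le1$, any norm between $\|\cdot\|_{\mathbf2}$ and $(1+\beta)\|\cdot\|_{\mathbf2}$ has $\eta(s)^2\le(1+\beta)^2-(1-s)^2\le3\beta+2s$. One such norm is that of the plane
\begin{align*}
Y_\beta=\left(\R^2,\ \max\{\|x\|_{\mathbf 2},(1+\beta)|x_1|\}\right).
\end{align*}
Its ball has a flat side of half-length $\sqrt{1-(1+\beta)^{-2}}$, so by (b) its modulus is $\Theta(\sqrt{\beta+s})$.

\subsection{Parameter-Free Algorithms}
As in \cite{cut}, two known results turn a bound on $R_T^\circ$ into a bound for all comparators in any domain.

\begin{Theorem}[\cite{cs}; see \cite{cut}, Theorem 2]\label{thm:1d}
For each $\epsilon>0$ there is a learner on $\R$ whose outputs $y_t$ against losses $|c_t|\le1$ satisfy, for all $y\in\R$,
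\begin{align*}
\sum_{t=1}^Tc_t(y_t-y)\le O\left(\epsilon+|y|\sqrt{\mathcal L\sum_{t=1}^Tc_t^2}+|y|\mathcal L\right),\qquad\mathcal L=\log\left(e+\frac{|y|(1+\sum_tc_t^2)}{\epsilon}\right).
\end{align*}
\end{Theorem}

\begin{Lemma}[\cite{co}]\label{thm:constraint}
Fix a norm and a nonempty closed convex set $W$. Let $w$ be a point of $W$ nearest to $v$, and let $\hat g$ be a subgradient at $v$ of $\frac12(\langle g,\cdot\rangle+\|g\|_\star\operatorname{dist}(\cdot,W))$. Then $\|\hat g\|_\star\le\|g\|_\star$, and $\langle g,w-u\rangle\le2\langle\hat g,v-u\rangle$ for all $u\in W$.
\end{Lemma}

\section{Adapting to Arbitrary Increasing Norms}\label{sec:main}
We first give a learner for the shrinking balls $K_t$, then extend it to general domains, and then prove that it is optimal.

\subsection{The Algorithm}
Algorithm \ref{alg:ftrl} is Follow-the-Regularized-Leader with the time-varying constraint of \cite{cut}. It sets the weight of the regularizer by the rule of AdaHedge and AdaFTRL \cite{adahedge,op}, so it never has to evaluate a modulus. The linear term in $\psi_t$ lets Lemma \ref{thm:eta}(c) take the place of strong convexity.

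\begin{algorithm}[h]
\caption{Arbitrary Increasing Norms}\label{alg:ftrl}
\begin{algorithmic}
\STATE Set $\lambda_1=0$.
\FOR{$t=1\dots T$}
\STATE Receive $\|\cdot\|_t$, and let $F_t(x)=\langle L_{t-1},x\rangle+\lambda_t\psi_t(x)$.
\STATE Output a minimizer $x_t$ of $F_t$ over $K_t$, and receive $g_t$.
\STATE Set $\Delta_t=\max_{x\in K_t}\left[\langle g_t,x_t-x\rangle+F_t(x_t)-F_t(x)\right]$ and $\lambda_{t+1}=\lambda_t+\Delta_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:upper}
For all increasing norms, all losses and all $T$, Algorithm \ref{alg:ftrl} satisfies $R_T^\circ\le24\Lambda_T$.
\end{Theorem}
\begin{proof}
Write $\Lambda=\Lambda_T$. Since $x_t$ minimizes $F_t$ and $\eta_t(1)=1$, we have $0\le\Delta_t\le2a_t\le2\Lambda$. Let $m_t$ and $m_t'$ be the minima over $K_t$ of $F_t$ and $F_t+\langle g_t,\cdot\rangle$, so that $\langle g_t,x_t\rangle=\Delta_t+m_t'-m_t$. The balls shrink and $\lambda_t\psi_t$ increases, which gives $m_t'\le m_{t+1}$. Also $m_1=0$, and $m_T'\le\langle L_T,u\rangle+2\lambda_T$ for $u\in K_T$. Summing over $t$ yields $R_T^\circ\le3\lambda_{T+1}$.

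Let $x_t'$ attain the maximum defining $\Delta_t$, and let $D_t=D(x_t,x_t')$, computed with $\psi_t$. The midpoint of $x_t$ and $x_t'$ lies in $K_t$, so
\begin{align*}
F_t(x_t')-F_t(x_t)\ge F_t(x_t')+F_t(x_t)-2F_t\left(\tfrac{x_t+x_t'}2\right)=2\lambda_tD_t.
\end{align*}
Lemma \ref{thm:eta}(c) now gives $\Delta_t\le4a_t\eta_t(D_t)-2\lambda_tD_t$.

If $\lambda_{T+1}<2\Lambda$ we are done. Otherwise let $\tau$ be the first index with $\lambda_\tau\ge2\Lambda$, so that $\lambda_\tau\le4\Lambda$, and put $S=\sum_{t=\tau}^TD_t$. The numbers $D_t/(1+S)$ for $t\ge\tau$ sum to at most one. By Lemma \ref{thm:eta}(a),
\begin{align*}
\sum_{t=\tau}^T\Delta_t\le4(1+S)\sum_{t=\tau}^Ta_t\,\eta_t\left(\frac{D_t}{1+S}\right)-4\Lambda S\le4\Lambda.
\end{align*}
Thus $\lambda_{T+1}\le8\Lambda$.
\end{proof}

\begin{Corollary}\label{thm:pf}
For every nonempty closed convex $W$ and every $\epsilon>0$, there is an algorithm with outputs in $W$ such that, for all increasing norms, all losses with $a_t\le1$ and all $u\in W$,
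\begin{align*}
R_T(u)\le O\left(\epsilon+\|u\|_T\left(\Lambda_T+\sqrt{\mathcal L\sum_{t=1}^Ta_t^2}+\mathcal L\right)\right),\qquad\mathcal L=\log\left(e+\frac{\|u\|_T(1+\sum_ta_t^2)}\epsilon\right).
\end{align*}
\end{Corollary}
\begin{proof}
We use the reduction of \cite{co,cut}. Take $x_t$ from Algorithm \ref{alg:ftrl} and $y_t$ from Theorem \ref{thm:1d}, and output a point of $W$ nearest to $y_tx_t$ in $\|\cdot\|_t$. Form $\hat g_t$ as in Lemma \ref{thm:constraint}. Send $\hat g_t$ to the first learner and $c_t=\langle\hat g_t,x_t\rangle$ to the second. Then $|c_t|\le\|\hat g_t\|_{t,\star}\le a_t$, and
\begin{align*}
\tfrac12R_T(u)\le\sum_{t=1}^Tc_t(y_t-\|u\|_T)+\sum_{t=1}^T\langle\hat g_t,\|u\|_Tx_t-u\rangle.
\end{align*}
Theorem \ref{thm:1d} bounds the first sum, and the second is at most $24\|u\|_T\Lambda_T$.
\end{proof}

If the $t$th norm is $\sigma_t$-strongly convex, then Lemma \ref{thm:eta}(d) and Cauchy--Schwarz give
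\begin{align}
\Lambda_T\le\sqrt{2\sum_{t=1}^Ta_t^2/\sigma_t}.\label{eqn:sc}
\end{align}
So Corollary \ref{thm:pf} contains (\ref{eqn:cut}). It charges each round its own $\sigma_t$ rather than the worst one, and it needs none of them as input.

\subsection{A Matching Lower Bound}
The adversary chooses a long segment $[p-v,p+v]$ near the boundary of the current ball, and plays a loss that favors a random endpoint. It then makes the next ball a thin needle pointing at that endpoint. The needle is a linear image of the next prescribed ball, positioned so that its own long segment is at the tip. Thus the adversary can use the flattest part of a ball in every round, whereas a fixed ball would offer each flat piece only once.

\begin{Theorem}\label{thm:lower}
Let $X_t=(\R^d,|\cdot|_t)$ be any normed spaces and let $a_t\ge0$, for $t=1,\dots,T$. There is a random sequence of increasing norms and losses, with $\|\cdot\|_t$ a copy of $X_t$ and $\|g_t\|_{t,\star}=a_t$, on which every learner has $\E R_T^\circ\ge\Lambda_T/5$.
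\end{Theorem}
\begin{proof}
Copies of a space have the same modulus, so $\Lambda_T$ is determined by the $X_t$ and $a_t$. We may assume $\Lambda_T>0$. Halving a nearly optimal sequence in (\ref{eqn:lambda}) and using Lemma \ref{thm:eta}(a), we find $s_t$ with $\sum_ts_t\le\frac12$ and $\sum_ta_t\eta_t(s_t)>\frac25\Lambda_T$. Let $(p_t,v_t)$ attain $\eta_t(s_t)$ in $X_t$. Choose functionals $f_t,h_t$ of norm one on $X_t$ with $f_t(p_t)=|p_t|_t$ and $h_t(v_t)=|v_t|_t$. Choose $c_t>0$ with $c_t|\cdot|_t\le|\cdot|_{t+1}$.

Let $\xi_t$ be independent uniform signs and $q_t=p_t+\xi_tv_t$. For $\alpha\in[0,1]$ and $t<T$, define
\begin{align*}
A_tz=(1-\alpha)f_{t+1}(z)\,q_t+\alpha c_tz.
\end{align*}
Then $|A_tz|_t\le|z|_{t+1}$. For each value of $\xi_t$, the determinant of $A_t$ is a polynomial in $\alpha$ that is nonzero at $\alpha=1$. Hence all the $A_t$ are invertible for all small $\alpha>0$. For such $\alpha$, put $M_t=A_1\cdots A_{t-1}$ and
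\begin{align*}
\|x\|_t=|M_t^{-1}x|_t,\qquad\langle g_t,x\rangle=-a_t\xi_th_t(M_t^{-1}x),\qquad u=M_Tq_T.
\end{align*}
The norms increase because $M_t^{-1}=A_tM_{t+1}^{-1}$. Moreover $\|g_t\|_{t,\star}=a_t$ and $\|u\|_T\le1$. Both $M_t$ and $w_t$ are independent of $\xi_t$, so the learner's expected loss is zero and
\begin{align*}
\E R_T(u)=\sum_{t=1}^Ta_t\,\E\left[\xi_th_t(A_t\cdots A_{T-1}q_T)\right].
\end{align*}
The right side is a polynomial in $\alpha$. At $\alpha=0$ we have $A_t\cdots A_{T-1}q_T=q_t\prod_{k>t}f_k(q_k)$. By independence, the value there is
\begin{align*}
\sum_{t=1}^Ta_t|v_t|_t\prod_{k>t}|p_k|_k\ge\left(1-\sum_{k=1}^Ts_k\right)\sum_{t=1}^Ta_t\eta_t(s_t)>\frac{\Lambda_T}5.
\end{align*}
Any sufficiently small $\alpha>0$ therefore works.
\end{proof}

\begin{Corollary}\label{thm:value}
Every $X=(\R^d,|\cdot|)$ satisfies
\begin{align*}
\tfrac15\,T\,\eta_X(1/T)\le\V_T(X)\le48\,T\,\eta_X(1/T).
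\end{align*}
Consequently, $\V_T(X)=o(T)$ if and only if the unit sphere of $X$ contains no segment. If $\V_T(X)\le C\sqrt T$ for all $T$, then the norm of $X$ is itself $\frac1{200C^2}$-strongly convex.
\end{Corollary}
\begin{proof}
When all $a_t=1$, Lemma \ref{thm:eta}(a) places $\Lambda_T$ between $T\eta_X(1/T)$ and $2T\eta_X(1/T)$. This gives the first claim. By compactness $\eta_X(s)\to\eta_X(0)$ as $s\to0$, which gives the second. For the third, taking $T=\lfloor1/s\rfloor$ shows that $\eta_X(s)\le5\sqrt2\,C\sqrt s$ for $0<s\le1$, and hence for all $s$. Now apply Lemma \ref{thm:eta}(d).
\end{proof}

For example, shave two arbitrarily thin caps off the Euclidean disk to get $Y_\beta$. This changes the fixed-norm regret by a factor of at most $1+\beta$. It changes the varying-norm regret from $\Theta(\sqrt T)$ to $\Theta(\sqrt T+\sqrt\beta\,T)$.

\section{Norms of Bounded Growth}\label{sec:growth}
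We now limit how much the balls may shrink. The effect is that the modulus is evaluated at depth $1/N$ instead of $1/T$, where $N$ measures the loss of volume.

To exploit this, we need a way of smoothing the norms that respects their order. Replacing the minimum in Algorithm \ref{alg:ftrl} by an integral does so, since the integral can only decrease when the norm increases. The result is continuous exponential weights with a time-varying prior.

\begin{algorithm}[h]
\caption{Increasing Norms of Bounded Growth}\label{alg:gibbs}
\begin{algorithmic}
\STATE {\bfseries Input:} $N>0$, $\lambda>0$.
\FOR{$t=1\dots T$}
\STATE Receive $\|\cdot\|_t$, and let $U_t(x)=\langle L_{t-1},x\rangle/\lambda+N\psi_t(x)$.
\STATE Let $\bar x_t$ be the mean of the distribution $\mu_t$ on $K_t$ with density proportional to $e^{-U_t}$.
\STATE Output $w_t=2\bar x_t$, and receive $g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

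The analysis uses the volume argument from universal portfolios \cite{bk}. Doubling the mean avoids the $d\log T$ term that this argument usually produces. The other ingredient is the concentration of measure in uniformly convex spaces due to Gromov and Milman \cite{gm}, which we obtain from the Pr\'ekopa--Leindler inequality as in \cite{abv,bl}.

\begin{Theorem}\label{thm:gibbs}
Suppose that the norms increase, that $d+\log(\vol K_1/\vol K_T)\le N\le T$, and that $a_t\eta_t(1/N)\le B$ for all $t$, where $B>0$. Then Algorithm \ref{alg:gibbs} with $\lambda=4B\sqrt{T/N}$ satisfies $R_T^\circ\le40B\sqrt{NT}$.
\end{Theorem}
\begin{proof}
Fix $t$, and let $H(x)=\langle g_t,x-\bar x_t\rangle/(4B)$. For $x,y\in K_t$, write $D=D(x,y)$, computed with $\psi_t$. Parts (c) and (a) of Lemma \ref{thm:eta} give $H(x)-H(y)\le1+ND$. Since $\frac12(U_t(x)+U_t(y))=U_t(\frac{x+y}2)+ND$,
\begin{align*}
\sqrt{e^{H(x)-U_t(x)}\,e^{-H(y)-U_t(y)}}\le e^{1/2}\,e^{-U_t((x+y)/2)}.
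\end{align*}
The Pr\'ekopa--Leindler inequality states that if nonnegative measurable functions satisfy $\sqrt{\phi_1(x)\phi_2(y)}\le\phi(\frac{x+y}2)$ for all $x,y$, then $\int\phi_1\int\phi_2\le(\int\phi)^2$. Extending our three functions by zero outside $K_t$, we obtain $\E e^H\,\E e^{-H}\le e$ under $\mu_t$. Both factors are at least one because $\E H=0$, so their sum is at most $1+e$. For $|c|\le1$ and real $z$,
\begin{align*}
e^{cz}-1-cz\le c^2(e^{|z|}-1-|z|)\le c^2(e^z+e^{-z}-2).
\end{align*}
Hence $\E e^{cH}\le e^{2c^2}$. Taking $c=-4B/\lambda=-\sqrt{N/T}$ gives
\begin{align}
\E_{x\sim\mu_t}e^{-\langle g_t,x\rangle/\lambda}\le e^{-\langle g_t,\bar x_t\rangle/\lambda+2N/T}.\label{eqn:mgf}
\end{align}

Let $Z_t=\int_{K_t}e^{-U_t}$ and $Z_t'=\int_{K_t}e^{-U_t-\langle g_t,\cdot\rangle/\lambda}$. Then $Z_1\le\vol K_1$, the ratio $Z_t'/Z_t$ is bounded by (\ref{eqn:mgf}), and $Z_{t+1}\le Z_t'$ because the norms increase. For $u\in K_T$, the set $\frac12(u+K_T)$ lies in $K_T$ and has centroid $u/2$. Applying Jensen's inequality on this set, where $\psi_T\le2$, we get
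\begin{align*}
2^{-d}\vol(K_T)\,e^{-\langle L_T,u/2\rangle/\lambda-2N}\le Z_T'\le\vol(K_1)\,e^{-\sum_t\langle g_t,\bar x_t\rangle/\lambda+2N}.
\end{align*}
Therefore $\sum_t\langle g_t,\bar x_t-u/2\rangle\le5N\lambda$, and $R_T(u)\le10N\lambda=40B\sqrt{NT}$.
\end{proof}

For the lower bound we refine the adversary of Theorem \ref{thm:lower} in two ways. First, squeezing the ball by a constant factor is enough to make its flat part usable again. Second, when one block of coordinates has been squeezed as far as allowed, the tip can be handed to a fresh block. Write $\ell_r^m(Y)$ for the space of $m$-tuples of vectors in $Y$, normed by the $\ell_r$ norm of their lengths.

\begin{Theorem}\label{thm:growthlower}
Let $X=\ell_r^m(Y)$, where $2\le\dim Y<\infty$ and $1\le r\le\infty$. Let $k\ge1$ be an integer with $\kappa\ge8m^24^k$, or with $\kappa\ge4^k$ if $m=1$. Then, for $n=\min(T,mk)$,
\begin{align*}
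\V_T(X,\kappa)\ge\tfrac1{32}\sqrt{nT}\,\eta_Y(1/n).
\end{align*}
\end{Theorem}

\begin{Corollary}\label{thm:growthvalue}
Let $\kappa\ge4$, $n_1=\min(T,\log\kappa)$ and $n=\min(T,d\log\kappa)$. There are absolute constants $c,C>0$ such that every $d$-dimensional $X$ satisfies
\begin{align*}
c\sqrt{n_1T}\,\eta_X(1/n_1)\le\V_T(X,\kappa)\le C\sqrt{nT}\,\eta_X(1/n).
\end{align*}
Now let $d$ be even and $\kappa\ge4d^4$. Then the upper bound is tight up to an absolute constant for $X=\ell_r^d$, $1\le r\le\infty$. It is also tight for $X=\ell_2^{d/2}(Y)$ with $Y$ any normed plane, and in that case $\eta_X=\Theta(\eta_Y)$.
\end{Corollary}

The two sides of the display differ by a factor $O(\sqrt d)$. So in a fixed dimension, the dependence on both $T$ and $\kappa$ is determined for every norm. Corollaries \ref{thm:value} and \ref{thm:growthvalue} give the last two columns of Table \ref{tab:rates}, using $\ell_2^{d/2}(Y_\beta)$ for its last row.

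\section{Renorming Varying Norms}\label{sec:renorm}
So far the environment could use all linear images of a norm. Smaller families can behave better. Consider the weighted norms $\|\operatorname{diag}(b)x\|_{\mathbf 1}$ with $b>0$, and choose $r$ with $d^{1-1/r}=\sqrt2$. Replacing each of them by $\|\operatorname{diag}(b)x\|_{\mathbf r}$ changes it by a factor of at most $\sqrt2$ and makes it $(r-1)$-strongly convex \cite{bcl}. Increasing sequences stay increasing, so the regret is $O(\sqrt{T\log d})$. Our next result shows that every family with an adaptive bound has a replacement of this kind.

For a family $\cN$ of norms on $\R^d$, let $C(\cN)$ be the infimum of the $C$ for which some learner guarantees
\begin{align}
R_T^\circ\le C\sqrt{\sum_{t=1}^T\|g_t\|_{t,\star}^2}\label{eqn:adaptive}
\end{align}
for all $T$, all losses and all increasing sequences in $\cN$. Let $\sigma(\cN)$ be the supremum of the $\sigma$ for which each $\nu\in\cN$ can be assigned a $\sigma$-strongly convex norm $\tilde\nu$, with $\nu/\sqrt2\le\tilde\nu\le\nu$, so that $\nu\le\nu'$ implies $\tilde\nu\le\tilde\nu'$. We read $1/0$ as $\infty$.

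\begin{Theorem}\label{thm:family}
Every family of norms satisfies $\displaystyle\frac1{\sqrt{18\,\sigma(\cN)}}\le C(\cN)\le\frac{48}{\sqrt{\sigma(\cN)}}$.
\end{Theorem}

In this sense the method of \cite{cut} is universal: if any learner achieves (\ref{eqn:adaptive}) on a family, then that method applies after a renorming.

We can also measure how quickly the freedom to renorm is lost. Let $C_n(X)$ be the infimum of the $C$ for which (\ref{eqn:adaptive}) can be guaranteed on increasing sequences of copies of $X=(\R^d,|\cdot|)$ that contain at most $n$ distinct norms. Let $\sigma_X(\rho)$ be the supremum of the $\sigma$ for which some $\sigma$-strongly convex norm lies between $|\cdot|/\rho$ and $|\cdot|$.

\begin{Theorem}\label{thm:changes}
For every $X$ and $n\ge1$, with $\rho=2^{1/(2n)}$, we have $\displaystyle\frac1{\sqrt{18\,\sigma_X(\rho)}}\le C_n(X)\le\frac{48}{\sqrt{\sigma_X(\rho)}}$.
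\end{Theorem}

Both proofs use Pisier's construction of a norm from a martingale inequality \cite{pisier}, with the norms allowed to change along the martingale. In Theorem \ref{thm:changes} this produces one renorming for each number of changes. The needle construction shows that the \emph{product} of their $n$ distortions is at most $\sqrt2$, so one of them is nearly isometric.

\section{Conclusion}
With increasing norms, the optimal regret is the quantity $\Lambda_T$ of (\ref{eqn:lambda}), for every sequence of spaces and gradient sizes. It depends on the exact shape of the unit balls, and an arbitrarily small perturbation can move it from $\sqrt T$ to order $T$. Bounding the growth of the norms, or the number of changes, sets the scale below which the shape stops mattering.

Some questions remain. For an individual space with bounded growth, Corollary \ref{thm:growthvalue} leaves a factor $O(\sqrt d)$, and we do not know which invariant closes it. Also, Algorithm \ref{alg:gibbs} integrates a log-concave density in each round and is tuned with $N$, $B$ and $T$. Can an untuned method that only solves convex programs attain (\ref{eqn:growth})?

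\appendix
\section{Appendix Organization}
Appendix \ref{app:eta} proves the properties of the modulus. Appendices \ref{app:growth} and \ref{app:growthvalue} complete Section \ref{sec:growth}. Appendices \ref{app:family} and \ref{app:changes} prove the two renorming theorems.

\section{Proof of Lemma \ref{thm:eta}}\label{app:eta}
Monotonicity is clear. Every pair feasible in (\ref{eqn:eta}) has $\|v\|\le1$, and $p=0$ is allowed when $s\ge1$.

(a) Let $(p,v)$ be feasible for $s$. Let $z=p/\|p\|$, or any unit vector if $p=0$. Then $(cp+(1-c)z,\,cv)$ is feasible for $cs$. The second claim follows from monotonicity when $s\le1/N$, and from the choice $c=1/(Ns)$ otherwise.

(b) Nordlander's theorem \cite{nord} says that in dimension at least two, Clarkson's modulus satisfies $\delta(\varepsilon)\le1-\sqrt{1-\varepsilon^2/4}$. With $\varepsilon=2\sqrt s$ and compactness, this gives a pair with $\|p\pm v\|\le1$, $\|v\|\ge\sqrt s$ and $\|p\|\ge\sqrt{1-s}\ge1-s$.

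For the remaining parts, take $x,y$ with $\|x\|\ge\|y\|=b$, and set
\begin{align*}
m=\frac{\|x\|+b}2,\qquad\gamma=m-\left\|\frac{x+y}2\right\|,\qquad Q=\frac{\|x\|^2+b^2}2-\left\|\frac{x+y}2\right\|^2.
\end{align*}
Since $0\le\gamma\le m$ and $b\le m$, we have $Q=\frac14(\|x\|-b)^2+\gamma(2m-\gamma)\ge\frac14(\|x\|-b)^2+b\gamma$. If $b>0$, let $\tilde x=bx/\|x\|$. Then $\|x-\tilde x\|=\|x\|-b$, so $\|\frac{\tilde x+y}2\|\ge b-\gamma$. The unit vectors $\tilde x/b$ and $y/b$ are therefore at distance at most $2\eta(\gamma/b)$. We conclude that
\begin{align}
\|x-y\|\le2\sqrt Q+2b\,\eta(\gamma/b)\qquad\text{and}\qquad b\gamma\le Q.\label{eqn:two}
\end{align}
This also holds for $b=0$ if the term $2b\,\eta(\gamma/b)$ is read as zero.

(c) In the unit ball, $b\le1$, $Q\le1$ and $D(x,y)=\gamma+Q$. By (b), $\sqrt Q\le\eta(Q)$. By (a), $b\,\eta(\gamma/b)\le\eta(\gamma)$. Now use (\ref{eqn:two}).

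(d) For $s\le1$, strong convexity gives $\sigma\|v\|^2\le1-(1-s)^2\le2s$ for every feasible pair, and larger $s$ follow from $s=1$. Conversely, suppose that $\eta(s)\le C\sqrt s$, which forces $C\ge1$. Then (\ref{eqn:two}) gives $\|x-y\|\le4C\sqrt Q$. For $\{x,y\}=\{p+v,p-v\}$, this reads $Q\ge\|v\|^2/(4C^2)$. \qed

\section{Proof of Theorem \ref{thm:growthlower}}\label{app:growth}
We write $|\cdot|$ for the norms of both $Y$ and $X$, and $z_j\in Y$ for the $j$th block of $z\in X$.

\paragraph{Two contractions.} Let $(p,v)$ attain $\eta_Y(1/(2n))$, so that $|v|\ge\frac12\eta_Y(1/n)$. Let $f,h$ be functionals of norm one on $Y$ with $f(p)=|p|$ and $h(v)=|v|$. Put $q_\pm=p\pm v$, and note that $f(q_\pm)=2|p|-f(q_\mp)\ge0$. Define maps on $Y$ by
\begin{align*}
G_\pm y=\tfrac12\left(y+f(y)q_\pm\right),\qquad\text{so that}\qquad G_\pm^{-1}y=2\left(y-\frac{f(y)q_\pm}{1+f(q_\pm)}\right).
\end{align*}
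The maps $G_\pm$ have norm at most $1$, and their inverses have norm at most $4$.

Let $\alpha=1/(2m)$. For $j<m$, let $P_j$ act on blocks $j$ and $j+1$ by
\begin{align*}
(z_j,z_{j+1})\mapsto\alpha(z_j,z_{j+1})+(1-\alpha)(z_{j+1},0),
\end{align*}
and fix the other blocks. As a convex combination of two contractions of $X$, it is a contraction. Its inverse sends $(z_j,z_{j+1})$ to $(z_j/\alpha-(1-\alpha)z_{j+1}/\alpha^2,\ z_{j+1}/\alpha)$.

\paragraph{The environment.} Use $n$ phases of $\tau=\lfloor T/n\rfloor\ge T/(2n)$ rounds each. In any remaining rounds, keep the last norm and play $g_t=0$. Phase $i$ uses block $j(i)=\lceil i/k\rceil$ and a matrix $M_i$, where $M_1=I$. In its rounds,
\begin{align*}
\|x\|_t=|M_i^{-1}x|,\qquad\langle g_t,x\rangle=-\xi_t\,h\left((M_i^{-1}x)_{j(i)}\right),
\end{align*}
with independent uniform signs $\xi_t$. Thus $a_t=1$. Let $S_i$ be the sum of the signs in phase $i$, and let $\zeta_i$ be the sign of $S_i$, with ties broken by the first sign of the phase. Then $\zeta_i$ is uniform. Let $A_i$ apply $G_{\zeta_i}$ to block $j(i)$ and fix the other blocks. Call $i$ a \emph{handover} if $i<n$ and $k$ divides $i$. Set $M_{i+1}=M_iA_iP_{j(i)}$ at a handover, and $M_{i+1}=M_iA_i$ otherwise. All the factors are contractions, so the norms increase.

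\paragraph{Growth.} The vector $M_n^{-1}x$ is obtained by applying the inverse factors to $x$ in chronological order. Block $j$ is affected by at most the following steps. First, $P_{j-1}^{-1}$ multiplies it by $1/\alpha$. Next it passes through at most $k$ maps of norm at most $4$. Last, $P_j^{-1}$ multiplies it by $1/\alpha$ and subtracts $(1-\alpha)\alpha^{-2}$ times block $j+1$, which at that moment still equals $x_{j+1}$. Hence, with $x_{m+1}=0$,
\begin{align*}
|(M_n^{-1}x)_j|\le\alpha^{-2}\left(4^k|x_j|+|x_{j+1}|\right),
\end{align*}
and so $\|x\|_T\le8m^24^k\|x\|_1$. If $m=1$ there is no handover, and the factor is at most $4^k$.

\paragraph{Regret.} Let $z$ have $p/|p|$ in block $j(n)$ and zero elsewhere, and take $u=M_{n+1}z$. Then $\|u\|_T=|A_nz|\le1$. Let $y_i$ be block $j(i)$ of $M_i^{-1}u$, and let $y_{n+1}=p/|p|$. By backward induction, $M_i^{-1}u$ vanishes on the blocks before $j(i)$, and
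\begin{align*}
y_i=\omega_iG_{\zeta_i}y_{i+1},
\end{align*}
where $\omega_i=1-\alpha$ at a handover and $\omega_i=1$ otherwise. In particular, $y_{i+1}$ depends only on the signs drawn after phase $i$. Therefore $\E f(y_i)=\omega_i\frac{1+|p|}2\E f(y_{i+1})$, and
\begin{align*}
\omega_i\,\E f(y_{i+1})\ge(1-\alpha)^m\left(1-\frac1{4n}\right)^n\ge\frac14.
\end{align*}
The learner's expected loss is zero. We also have $\E S_i=0$, and $\E[S_i\zeta_i]=\E|S_i|\ge\sqrt{\tau/2}$ by Khintchine's inequality. It follows that
\begin{align*}
\E R_T(u)=\sum_{i=1}^n\E[S_ih(y_i)]=\sum_{i=1}^n\frac{|v|}2\,\E|S_i|\;\omega_i\,\E f(y_{i+1})\ge n\cdot\frac{\eta_Y(1/n)}4\cdot\frac12\sqrt{\frac Tn}\cdot\frac14,
\end{align*}
which is the claim. \qed

\section{Proof of Corollary \ref{thm:growthvalue}}\label{app:growthvalue}
By monotonicity and Lemma \ref{thm:eta}(a), changing $N$ by a constant factor changes $\sqrt N\eta(1/N)$ by at most a constant factor. For the upper bound, put $N=d\log(e\kappa)$. Since $K_1\subseteq\kappa K_T$, Theorem \ref{thm:gibbs} applies if $N\le T$. Otherwise we use Corollary \ref{thm:value}. For the general lower bound, use Theorem \ref{thm:growthlower} with $m=1$ and $k=\lfloor\log_4\kappa\rfloor$.

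Now let $d=2m$ and $\kappa\ge4d^4=(8m^2)^2$. Then $k=\lfloor\log_4\sqrt\kappa\rfloor\ge1$ is admissible in Theorem \ref{thm:growthlower}, and $mk=\Theta(d\log\kappa)$. So $\V_T(\ell_r^m(Y),\kappa)=\Omega(\sqrt{nT}\,\eta_Y(1/n))$ for every normed plane $Y$. This settles $\ell_r^d=\ell_r^m(\ell_r^2)$, because the modulus of $\ell_r^d$ is the same for all $d\ge2$ (a theorem of Clarkson and Hanner; see \cite{bcl}).

For $X=\ell_2^m(Y)$, clearly $\eta_X\ge\eta_Y$. The reverse inequality up to a constant is due to Figiel and Pisier \cite{fp,figiel}, and we include a short derivation. Theorem \ref{thm:growthlower} with $m=1$, together with Corollary \ref{thm:value}, gives $\frac1{32}\sqrt{kT}\,\eta_Y(1/k)\le48T\eta_Y(1/T)$ for all integers $1\le k\le T$. After rounding, this yields an absolute constant $C'$ with
\begin{align*}
\eta_Y(s')\le C'\left(1+\sqrt{s'/s}\right)\eta_Y(s)\qquad\text{for all }s'\ge0\text{ and }0<s\le1.
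\end{align*}
Let $(p,v)$ be feasible for $s$ in $X$, and apply (\ref{eqn:two}) to each pair $p_j\pm v_j$. The resulting quantities satisfy $\sum_jb_j^2\le1$, $\sum_jQ_j\le2s$ and
\begin{align*}
|v_j|\le\sqrt{Q_j}+C'\eta_Y(s)\left(b_j+\sqrt{Q_j/s}\right).
\end{align*}
Taking the $\ell_2$ norm over $j$ gives $|v|\le\sqrt{2s}+3C'\eta_Y(s)$. By Lemma \ref{thm:eta}(b), this is $O(\eta_Y(s))$. \qed

\section{Proof of Theorem \ref{thm:family}}\label{app:family}
\paragraph{Upper bound.} Run Algorithm \ref{alg:ftrl} with the norms $\tilde\nu_t$. They increase, their last unit ball contains $K_T$, and the dual norm of $g_t$ is at most $\sqrt2\,a_t$. Theorem \ref{thm:upper} and (\ref{eqn:sc}) give (\ref{eqn:adaptive}) with $C=48/\sqrt\sigma$.

\paragraph{A martingale inequality.} Suppose that a learner achieves (\ref{eqn:adaptive}). One round with a random sign shows that $C\ge1$. Apply Lemma \ref{thm:constraint} with $W=K_t$ in round $t$. Since $K_T\subseteq K_t$, this produces a learner with $w_t\in K_t$ that achieves (\ref{eqn:adaptive}) with constant $2C$.

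A \emph{tree} is a finite sequence $(\|\cdot\|_t,h_t)_{t\le T}$ whose $t$th term is a function of independent uniform signs $\xi_1,\dots,\xi_{t-1}$, and whose norms form an allowed sequence on every path. Following \cite{rs}, we run the learner on $g_t=\xi_th_t$ and rearrange its guarantee:
\begin{align*}
\left\|\sum_{t=1}^T\xi_th_t\right\|_{T,\star}\le2C\sqrt{\sum_{t=1}^T\|h_t\|_{t,\star}^2}-\sum_{t=1}^T\xi_t\langle h_t,w_t\rangle.
\end{align*}
The last sum is a martingale with second moment at most $\E\sum_t\|h_t\|_{t,\star}^2$. The triangle inequality in $L^2$ and the bound $2C+1\le3C$ give
\begin{align}
\E\left\|\sum_{t=1}^T\xi_th_t\right\|_{T,\star}^2\le9C^2\,\E\sum_{t=1}^T\|h_t\|_{t,\star}^2.\label{eqn:mart}
\end{align}

\paragraph{The renorming.} For $\nu\in\cN$, define
\begin{align}
\Phi_\nu(\theta)=\sup\ \E\left[\left\|\theta+\sum_{t=1}^T\xi_th_t\right\|_{T,\star}^2-18C^2\sum_{t=1}^T\|h_t\|_{t,\star}^2\right],\label{eqn:phi}
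\end{align}
where the supremum is over trees of any length whose first norm is at least $\nu$. The one-round tree $(\nu,0)$ shows that $\Phi_\nu\ge\nu_\star^2$. Since $\|\theta\|_{T,\star}\le\nu_\star(\theta)$, inequality (\ref{eqn:mart}) shows that $\Phi_\nu\le2\nu_\star^2$. The function $\Phi_\nu$ is convex, and rescaling the $h_t$ shows that $\Phi_\nu(c\theta)=c^2\Phi_\nu(\theta)$ for real $c$. So $\sqrt{\Phi_\nu}$ is a norm. Let $\tilde\nu$ be its dual, so that $\nu/\sqrt2\le\tilde\nu\le\nu$. Increasing $\nu$ removes trees from the supremum and hence increases $\tilde\nu$.

It remains to check strong convexity. Form a tree whose first term is $(\nu,h)$, followed on its two branches by nearly optimal trees for $\theta+h$ and $\theta-h$. We pad these to equal length by repeating the last norm with $h_t=0$. Using also $\nu_\star^2\le\Phi_\nu$, we obtain
\begin{align}
\tfrac12\left(\Phi_\nu(\theta+h)+\Phi_\nu(\theta-h)\right)\le\Phi_\nu(\theta)+18C^2\Phi_\nu(h).\label{eqn:smooth}
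\end{align}
Now $\tilde\nu(x)^2=\sup_\theta[2\langle\theta,x\rangle-\Phi_\nu(\theta)]$. Testing $p\pm v$ against $\theta\pm h$ gives
\begin{align*}
\tfrac12\left(\tilde\nu(p+v)^2+\tilde\nu(p-v)^2\right)\ge\left[2\langle\theta,p\rangle-\Phi_\nu(\theta)\right]+\left[2\langle h,v\rangle-18C^2\Phi_\nu(h)\right].
\end{align*}
The supremum of the right side over $\theta$ and $h$ is $\tilde\nu(p)^2+\tilde\nu(v)^2/(18C^2)$. Hence $\sigma(\cN)\ge1/(18C^2)$. \qed

\section{Proof of Theorem \ref{thm:changes}}\label{app:changes}
\paragraph{Upper bound.} Let $\nu_j$ be the $j$th distinct norm revealed. Since it is a copy of $X$, for $0<\sigma<\sigma_X(\rho)$ there is a $\sigma$-strongly convex norm $\nu_j'$ with $\nu_j/\rho\le\nu_j'\le\nu_j$. Put $\tilde\nu_j=\rho^{j-n}\nu_j'$. Then
\begin{align*}
\tilde\nu_j\le\rho^{j-n}\nu_{j+1}\le\tilde\nu_{j+1}\qquad\text{and}\qquad\nu_j/\sqrt2\le\tilde\nu_j\le\nu_j.
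\end{align*}
The argument of Appendix \ref{app:family} now gives the constant $48/\sqrt\sigma$.

\paragraph{Lower bound.} Let $C>C_n(X)$. Then (\ref{eqn:mart}) holds for all trees whose paths consist of increasing copies of $X$ with at most $n$ distinct norms. For $1\le j\le n$, define $\Phi_j$ by (\ref{eqn:phi}), taking the supremum over such trees whose first norm is exactly $|\cdot|$ and whose paths have at most $j$ distinct norms. As before, $\sqrt{\Phi_j}$ is a norm and $|\cdot|_\star^2\le\Phi_j\le2|\cdot|_\star^2$. Inequality (\ref{eqn:smooth}) also holds for $\Phi_j$, because prepending a round with norm $|\cdot|$ adds no new norm.

Put $c_0=1$ and $c_j=\max_{|\theta|_\star=1}\Phi_j(\theta)$. We claim that
\begin{align}
c_{j-1}|\theta|_\star^2\le\Phi_j(\theta)\le c_j|\theta|_\star^2.\label{eqn:sandwich}
\end{align}
Only the left inequality for $j\ge2$ needs proof. Let $|\theta|_\star=1$, and choose $x$ with $|x|=\langle\theta,x\rangle=1$. Let $\theta'$ attain the maximum defining $c_{j-1}$. The map
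\begin{align*}
Az=(1-\alpha)\langle\theta',z\rangle x+\alpha z
\end{align*}
is a contraction of $X$, is invertible for all small $\alpha>0$, and satisfies $A^\top\theta=(1-\alpha)\theta'+\alpha\theta$.

Take any tree allowed for $\Phi_{j-1}$, and replace each term $(\|\cdot\|_t,h_t)$ by $(\|A^{-1}\cdot\|_t,A^{-\top}h_t)$. The new dual norms are $\|A^\top\cdot\|_{t,\star}$, so the value of the new tree at $\theta$ equals the value of the old tree at $A^\top\theta$. Its first norm is $|A^{-1}\cdot|\ge|\cdot|$. Prepending the term $(|\cdot|,0)$ therefore gives a tree allowed for $\Phi_j$. Thus $\Phi_j(\theta)\ge\Phi_{j-1}(A^\top\theta)$, and letting $\alpha\to0$ proves (\ref{eqn:sandwich}).

Since $c_n/c_0\le2$, some $j$ has $c_j/c_{j-1}\le2^{1/n}=\rho^2$. By (\ref{eqn:sandwich}), the dual norm of $\sqrt{\Phi_j/c_{j-1}}$ lies between $|\cdot|/\rho$ and $|\cdot|$. By (\ref{eqn:smooth}) and the duality step of Appendix \ref{app:family}, it is $\frac1{18C^2}$-strongly convex. Hence $\sigma_X(\rho)\ge1/(18C^2)$. \qed

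\end{document}
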